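\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Cooperation under First-Order Beliefs\\ on the Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maor (2010) and Maor and Solan (2015) showed that, when discount factors are private, grim-trigger cooperation requires common $f$-belief that both players are patient, for an explicit threshold $f$. We show that with other strategies one level of belief can be enough. For every Prisoner's Dilemma and $\epsilon>0$ there is $\bar\lambda<1$ such that every belief space has a perfect Bayesian equilibrium with cooperation in all stages wherever both discount factors are at least $\bar\lambda$ and each player $(1+\epsilon)f$-believes this of the other. A version with a game-dependent constant holds in Bayesian equilibrium for a wider class of two-player games and countable belief spaces. In the additive Prisoner's Dilemma $\epsilon$ cannot be $0$. For that game, at the complete-information level of patience, we find the smallest first-order belief threshold that works in all belief spaces, with all Bayesian equilibria allowed; it is less than $2f$. With three or more players there is a game in which no finite number of levels of $p$-belief, $p<1$, suffices.
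\end{abstract}

\section{Introduction}

Two patient players can cooperate in the repeated Prisoner's Dilemma when their patience is common knowledge. How much must they believe about each other when each knows only his own discount factor?

Maor (2010) answered this question for conditional grim-trigger strategies, and the answer is developed in Maor and Solan (2015). A cooperating player must assign probability at least $f$ to the other's cooperation, where $f$ depends on his own discount factor. So he must $f$-believe that the other is patient, that the other $f$-believes the same of him, and so on without end. A further condition is imposed on the players who do not cooperate. The hierarchy is restrictive. In Example 8.1 of Maor (2010), an arbitrarily small amount of uncertainty raises the discount factor needed for cooperation from $1/3$ to $1/2$.

We show that this hierarchy can be replaced by its first level. For every Prisoner's Dilemma and every $\epsilon>0$ there is $\bar\lambda<1$, independent of the belief space, such that one equilibrium has cooperation from the first stage on at all states where
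\[
\lambda_i\ge\bar\lambda\quad\text{and}\quad P_i(\lambda_j\ge\bar\lambda)\ge(1+\epsilon)f_i(\lambda_i),\qquad i=1,2.
\]
Nothing is assumed about higher-order beliefs or about the remaining states, and no common prior is needed. On countable belief spaces the result extends, with a game-dependent constant, to a class of finite games that we call dilemmas (Theorem \ref{main}).

For the additive Prisoner's Dilemma we obtain an exact result at the complete-information threshold (Theorem \ref{exact}). With the payoffs used by Maor and Solan, $f(\lambda)=\frac{1-\lambda}{2\lambda}$. It is then enough that each player has $\lambda_i\ge1/3$ and assigns to $\lambda_j\ge1/3$ probability at least
\[
\psi(\lambda_i)=\frac{1-\lambda_i^2}{\lambda_i(3-\lambda_i)}.
\]
The function $\psi$ cannot be lowered at any point, whatever strategies are used. The same lower bound shows that $\epsilon$ cannot be $0$ above. In the example just mentioned, the required discount factor returns to $1/3$ as the uncertainty vanishes. Since our thresholds are in general larger than $f$, our cooperation events need not contain the grim-trigger ones in every belief space.

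Last, we examine how far the result goes. Examples show that $\bar\lambda$ cannot always be the complete-information threshold and that the conclusion fails in some two-player games. Two weaker conclusions hold for more general games on countable belief spaces. With three or more players, even a direct analogue of the Prisoner's Dilemma admits no sufficient condition in terms of finitely many levels of $p$-belief with $p<1$ (Theorem \ref{three}).

Several ideas come from earlier work. Maor and Solan (2015, Example 5.4) show that cooperation may start after a signalling period even when grim trigger yields none. Chassang and Takahashi (2011) show that punishing a defector while rewarding a cooperator is more robust than grim trigger, and our strategies use this idea. Their perturbations are small and independent across stages, whereas here the private information is persistent and arbitrary. Screening partners by an unprofitable initial phase appears in Ghosh and Ray (1996) and Watson (1999). Fixing the behavior of some types and completing the profile by a fixed point is familiar from the literature following Monderer and Samet (1989). The Blackwell equilibria of Cavounidis et al.\ (2025) do not require knowledge of the exact discount factors, but they rely on its being commonly known that all of them are high.

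\section{The Model}

Let $\Gamma$ be a two-player game with finite action sets $A_i$ and payoffs $u_i$. Throughout, $j$ is the player other than $i$. As in Maor (2010), $\sigma$ is a Nash equilibrium, possibly mixed, $\tau$ is a pure profile with $u_i(\tau)>u_i(\sigma)$, and $\tau_i$ is not a best response to $\sigma_j$. Normalize $u_i(\sigma)=0$ and put
\[
\Delta_i=u_i(\tau),\quad b_i=\max_{a_i}u_i(a_i,\tau_j),\quad \lambda_i^0=1-\frac{\Delta_i}{b_i},\quad R=2\max_{k,a}|u_k(a)|.
\]

A \emph{belief space} consists of a measurable space $(\Omega,\Sigma)$ and, for each player, a $\sigma$-algebra $\Sigma_i\subseteq\Sigma$ describing what he knows, a discount factor $\lambda_i(\omega)\in[0,1)$, and a belief $P_i(\cdot\mid\omega)$. The last two are $\Sigma_i$-measurable in $\omega$. Let $\Lambda_i=\{\lambda_i\ge\lambda_i^0\}$. ``Countable'' includes finite. In a countable space the atoms of $\Sigma_i$ are the \emph{types} of player $i$.

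The game is repeated with observed actions. A \emph{course of action} assigns a mixed action to each history, and a \emph{strategy} assigns a course of action to each state, $\Sigma_i$-measurably. In a \emph{Bayesian equilibrium}, at every $\omega$ each player maximizes the expectation under $P_i(\cdot\mid\omega)$ of $\sum_{t\ge1}\lambda_i(\omega)^{t-1}u_i^t$. If $\lambda_i(\omega)>0$, his course of action then remains optimal after every history to which he assigns positive probability. Our impossibility proofs use this repeatedly. The equilibrium is \emph{perfect} if after every history each player's continuation is optimal for a belief about the other's type, these beliefs being updated by Bayes' rule whenever possible.

\begin{definition}
A strategy profile has \emph{full cooperation at $\omega$} if at $\omega$, with probability one, $\tau$ is played in every stage.
\end{definition}

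For $\lambda\ge\lambda_i^0$, with $d_i(a)=u_i(a,\sigma_j)-u_i(\tau_i,\sigma_j)$, define
\[
f_i(\lambda)=\max_{a:\,d_i(a)>0}\ \frac{d_i(a)}{\frac{\Delta_i}{1-\lambda}-u_i(a,\tau_j)+d_i(a)}.
\]
Consider the profile in which player $i$ uses grim trigger on $K_i\in\Sigma_i$ and always plays $\sigma_i$ elsewhere. Theorem 3.3 of Maor (2010) states that it is a Bayesian equilibrium if and only if $K_i\subseteq\Lambda_i$, $P_i(K_j\mid\cdot)\ge f_i$ on $K_i$, and $P_i(K_j\mid\cdot)\le g_i$ off $K_i$, for a further function $g_i$. We use that theorem only for comparison. Note that
\begin{equation}\label{flimit}
\lim_{\lambda\to1}\frac{f_i(\lambda)}{1-\lambda}=\frac{|u_i(\tau_i,\sigma_j)|}{\Delta_i}.
\end{equation}

We need the following standard fact, valid for any finite number of players.

\begin{lemma}\label{exist}
In a countable belief space, restrict each type to a nonempty compact metric set of courses of action, such that discounted payoffs are jointly continuous in the players' choices. The restricted game has an equilibrium in mixtures over these sets.
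\end{lemma}

\begin{proof}
The product over all types of the sets of mixtures is a compact convex subset of a locally convex Hausdorff space. A type's payoff is affine in his own mixture. It is continuous, being a uniformly convergent sum of continuous functions. So the best-response correspondence has a closed graph and nonempty convex values. Such a correspondence has a fixed point (Glicksberg, 1952). By Kuhn's theorem each mixture is equivalent to a course of action.
\end{proof}

\section{Main Result: One Level of Belief Suffices}

\subsection{Statement}

\begin{definition}
$(\Gamma,\sigma,\tau)$ is a \emph{dilemma} if there are sets $B_i\subseteq A_i$ containing $\tau_i$ and the support of $\sigma_i$, and best responses $\beta_i\in B_i$ to $\tau_j$, such that for $i=1,2$:
\begin{enumerate}
\item[(D1)] $u_i(\beta_i,a_j)>u_i(\tau_i,a_j)$ for every $a_j\in B_j$;
\item[(D2)] against every mixed action supported in $B_j$, player $i$ has a best response in $B_i$, and it yields at least $0$.
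\end{enumerate}
Let $\kappa=1$ if $u_j(\beta_i,\tau_j)\le0$ for both $i$, and $\kappa=2$ otherwise. Put
\[
\ell_i=\max_{a_i\in B_i,\ a_j\in B_j\setminus\{\tau_j\}}\big(u_i(a_i,a_j)-u_i(\tau_i,a_j)\big),\qquad c_i=\frac{\kappa\,\ell_i}{|u_i(\tau_i,\sigma_j)|}.
\]
\end{definition}

Suppose that $\sigma$ is pure and that, for both players, $\sigma_i$ is a best response to $\tau_j$ while $\tau_i$ is not. Then $B_i=\{\sigma_i,\tau_i\}$ and $\beta_i=\sigma_i$ satisfy the definition, with $c_i=1$. We call this a \emph{simple dilemma}. Every Prisoner's Dilemma, symmetric or not, is one.

\begin{theorem}\label{main}
For every dilemma and every $\epsilon>0$ there is $\bar\lambda<1$ with the following property. Every countable belief space has a Bayesian equilibrium with full cooperation at all states $\omega$ such that, for $i=1,2$,
\begin{equation}\label{first}
\lambda_i(\omega)\ge\bar\lambda\quad\text{and}\quad P_i(\lambda_j\ge\bar\lambda\mid\omega)\ge(1+\epsilon)\,c_i\,f_i(\lambda_i(\omega)).
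\end{equation}
For a simple dilemma, where $c_i=1$, this holds in every belief space, and the equilibrium can be taken to be perfect.
\end{theorem}

\begin{remark}
Games with strategic complements give further dilemmas. Suppose that $A_i\subset\mathbb R$, that $u_i$ has increasing differences and is nondecreasing in $a_j$, that $\sigma$ is pure with $\sigma_i<\tau_i$, and that all best responses to $\tau_j$ lie below $\tau_i$. Take $B_i=A_i\cap[\sigma_i,\tau_i]$ and let $\beta_i$ be the largest best response to $\tau_j$. Increasing differences give (D1) and $\ell_i=|u_i(\tau_i,\sigma_j)|$. Monotonicity of the largest best response, together with $u_i(\sigma_i,a_j)\ge0$ on $B_j$, gives (D2). Here $c_i\le2$.
\end{remark}

\subsection{Proof of Theorem \ref{main}}

A player who cooperates alone in the first stage will later be repaid, provided the other is patient. The repayment is chosen so that opening with $\tau_i$ pays against a patient opponent, however that opponent opens. Waiting periods keep impatient types from taking part.

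\medskip\noindent\textbf{Step 1: the repayment path and the constants.}
Fix $\theta,\theta'$ with $\frac1{(1+\epsilon)\kappa}<\theta<\theta'<\frac1\kappa$. An \emph{$i$-block} is a finite sequence consisting of a run of $\tau$, then a run of $(\beta_i,\tau_j)$, then a run of $\sigma$, all three nonempty. We claim that some $i$-block has average payoff in $(\theta\Delta_i,\theta'\Delta_i)$ for $i$ and in $(0,(1-\theta')\Delta_j)$ for $j$.

Divide the two payoffs by $\Delta_i$ and $\Delta_j$. The averages of $i$-blocks are then dense in the convex hull of $(0,0)$, $(1,1)$ and a point $(x,y)$ with $x>1$. The requirements are open, so it suffices to meet them in this hull. Let $w\in(\theta,\theta')$. If $\kappa=2$, the point $(w,w)$ does. If $\kappa=1$ then $y\le0$, so the hull contains $(1,0)$, and hence $(w,w')$ for all small $w'>0$. This proves the claim.

Let $\pi^i$ be the infinite repetition of such a block. Let $X_i(\lambda)$ and $Y_i(\lambda)$ be player $i$'s discounted payoffs along $\pi^i$ and $\pi^j$ respectively, and let $V_i(\lambda)=\lambda\Delta_i/(1-\lambda)$. Player $i$'s averages along the two paths are positive and sum to less than $\Delta_i$. So there is $\mu\in[\max_k\lambda_k^0,1)$ such that, for $\lambda\ge\mu$ and $i=1,2$,
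\begin{gather}
\text{every tail of $\pi^j$ is worth at least $R$ to player $i$},\label{tail}\\
X_i(\lambda)+Y_i(\lambda)+R\le V_i(\lambda).\label{sum}
\end{gather}
Let $\delta>0$ be the smallest margin in (D1), and choose an integer $L\ge1$ with
\begin{equation}\label{wait}
\mu^{L+1}R/(1-\mu)<\delta.
\end{equation}
Finally choose $\bar\lambda\in(\mu,1)$ such that, for $\lambda\ge\bar\lambda$ and $i=1,2$,
\begin{equation}\label{bar}
\lambda^{L+1}Y_i(\lambda)>R,\qquad (1+\epsilon)c_if_i(\lambda)\,\lambda^{2L+2}X_i(\lambda)>\ell_i.
\end{equation}
This is possible because, as $\lambda\to1$, the first left-hand side tends to infinity and, by \eqref{flimit}, the second has a limit larger than $(1+\epsilon)\kappa\theta\ell_i>\ell_i$. None of these constants depends on the belief space.

\medskip\noindent\textbf{Step 2: the scheme.}
The following scheme prescribes actions in all stages except at most two, which we call \emph{free}. Stage 1 is free.
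\begin{itemize}
\item If both players open with their actions in $\tau$, then $\tau$ is prescribed forever.
\item If neither does, then $\sigma$ is prescribed forever.
\item If only player $i$ does, he is the \emph{leader} and $j$ is the \emph{follower}. After $L$ stages of $\sigma$ comes a free \emph{answer stage}, stage $L+2$. If the follower plays $\tau_j$ there, $L$ more stages of $\sigma$ are prescribed, followed by $\pi^i$ from stage $2L+3$. Otherwise $\sigma$ is prescribed forever.
\end{itemize}
In addition, the scheme switches to $\sigma$ forever once some player $k$ plays outside $B_k$ in a free stage, or fails to play $\tau_k$ when it is prescribed. No other action in a non-free stage affects the continuation.

A \emph{plan} of player $i$ chooses an opening action in $B_i$, chooses an action in $B_i$ for the answer stage as a function of the first-stage outcome, and otherwise follows the scheme. There are finitely many plans. A plan is \emph{admissible for $\lambda$} if:
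\begin{enumerate}
\item[(A1)] when $\lambda<\lambda_i^0$, it does not open with $\tau_i$;
\item[(A2)] as follower, it does not answer with $\tau_i$ when $\lambda<\mu$, and it does when $\lambda\ge\bar\lambda$.
\end{enumerate}

\begin{lemma}\label{best}
Suppose player $i$ has discount factor $\lambda$ and faces any probability distribution over plans of $j$. Then some plan admissible for $\lambda$ is optimal among all courses of action.
\end{lemma}

\begin{proof}
When $\sigma$ is prescribed, the outcome neither affects the continuation nor reveals anything about $j$'s plan, so $\sigma_i$ is optimal. After the last free stage, $j$'s behavior does not depend on his plan. Apart from perpetual $\sigma$, there are three cases.
\begin{itemize}
\item If $\tau$ is prescribed forever, the optimal value is $\max\{\Delta_i/(1-\lambda),b_i\}$. Conforming is optimal when $\lambda\ge\lambda_i^0$.
\item Along $\pi^i$, conforming is optimal when $\lambda\ge\lambda_i^0$. Indeed, player $i$'s stage payoffs are nonnegative, and he plays a best response except in the runs of $\tau$. With $m$ stages of such a run remaining, a deviation yields at most $b_i$. Conforming yields at least $\Delta_i(1+\dots+\lambda^{m-1})+\lambda^mb_i\ge b_i$, since $\Delta_i\ge(1-\lambda)b_i$.
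\item Along $\pi^j$, conforming is optimal when $\lambda\ge\mu$, by \eqref{tail}.
\end{itemize}

Now solve the two free stages by backward induction. Player $j$ always plays in $B_j$, so by (D2) all optimal continuation values are nonnegative. An action outside $B_i$ has continuation value $0$, so it is no better than a one-stage best response in $B_i$. Optimal choices can therefore be made in $B_i$.

Suppose $i$ is the follower in the answer stage. If $\lambda<\mu$, replacing $\tau_i$ by $\beta_i$ gains at least $\delta$ now and, by \eqref{wait}, loses less than $\delta$ later. If $\lambda\ge\bar\lambda$, then relative to any other action $\tau_i$ loses at most $R$ now and gains $\lambda^{L+1}Y_i>R$ later. This gives (A2).

Consider stage 1 with $\lambda<\lambda_i^0$. Against the opening $\tau_j$, opening with $\tau_i$ is worth $\Delta_i+\lambda b_i<b_i$, while $\beta_i$ is worth at least $b_i$. Against any other opening, $\beta_i$ gains at least $\delta$ now and loses less than $\delta$ later, by \eqref{wait}. This gives (A1).

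After outcomes of probability zero, complete the choices admissibly. By (A1) and (A2), player $i$ reaches each of the three cases above only when conforming there is optimal.
\end{proof}

\noindent\textbf{Step 3: existence.}
We find a Bayesian equilibrium in which every type uses admissible plans. In a countable space, apply Lemma \ref{exist} to the admissible plans. By Lemma \ref{best}, the result is an equilibrium of the unrestricted game.

Now let the dilemma be simple and the belief space arbitrary. Put
\[
H_i=\{\lambda_i\ge\mu,\ \lambda_i^{L+1}Y_i(\lambda_i)\ge\ell_i\}\supseteq\{\lambda_i\ge\bar\lambda\}.
\]
In the answer stage, let player $i$ play $\sigma_i$ as leader. As follower, let him play $\tau_i$ on $H_i$ and $\sigma_i$ elsewhere. These choices are optimal under every belief. The leader's action is a best response to both $\sigma_j$ and $\tau_j$. A follower with $\lambda_i\ge\mu$ compares $-\ell_i+\lambda_i^{L+1}Y_i$ with $0$, and one with $\lambda_i<\mu$ was treated in Lemma \ref{best}.

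Suppose $j$ opens with $\tau_j$ on $K_j$ and with $\sigma_j$ elsewhere. Fix $\omega\in\Lambda_i$ and write $\lambda=\lambda_i(\omega)$. Seen from stage 1, the later payoffs of an answered leader and of a follower are, respectively,
\[
E=\lambda^{L+1}b_i+\lambda^{2L+2}X_i,\qquad F=\mathbf 1_{H_i}(\omega)\,\lambda^{L+1}(\lambda^{L+1}Y_i-\ell_i).
\]
Opening with $\tau_i$ rather than $\sigma_i$ gains $\Delta_i+V_i-b_i-F$ on $K_j$, gains $E-\ell_i$ on $H_j\setminus K_j$, and gains $-\ell_i$ elsewhere. The expected gain is
\[
G_i(K_j,\omega)=S\,P_i(K_j\mid\omega)+E\,P_i(K_j\cup H_j\mid\omega)-\ell_i,
\]
where $S=\Delta_i+V_i-b_i-F+\ell_i-E$.

We have $S\ge0$. If $\lambda\ge\mu$, then $b_i+E+F\le R+X_i+Y_i\le V_i$ by \eqref{sum}. If $\lambda_i^0\le\lambda<\mu$, then $F=0$, $\Delta_i+V_i\ge b_i$, and $E<\delta\le\ell_i$ by \eqref{wait}. Thus $G_i$ is monotone in $K_j$, and we can iterate as in Section 4 of Maor (2010). Let
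\[
K_i^0=\Lambda_i,\qquad K_i^{n+1}=\{\omega\in\Lambda_i:G_i(K_j^n,\omega)\ge0\},\qquad K_i=\bigcap_nK_i^n.
\]
These sets are in $\Sigma_i$ and decrease in $n$, and $G_i(K_j^n,\omega)$ decreases to $G_i(K_j,\omega)$. Hence $K_i=\{\omega\in\Lambda_i:G_i(K_j,\omega)\ge0\}$. By Lemma \ref{best}, opening with $\tau_i$ exactly on $K_i$ gives a Bayesian equilibrium.

\medskip\noindent\textbf{Step 4: cooperation.}
In either equilibrium, consider a player $i$ who satisfies \eqref{first}, with discount factor $\lambda$. Let $q$ be the probability he assigns to $j$ opening with $\tau_j$. Let $r$ be the probability he assigns to $j$ opening otherwise and having $\lambda_j\ge\bar\lambda$. Then $q+r\ge P_i(\lambda_j\ge\bar\lambda\mid\omega)$.

Compare any plan that does not open with $\tau_i$ with a plan that opens with $\tau_i$ and, as leader, plays a one-stage best response in $B_i$ in the answer stage.

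If $j$ opens with $\tau_j$, the former earns at most $R+Y_i$ and the latter at least $V_i$. By \eqref{sum} the difference is at least $X_i$. If $j$ opens otherwise, the former earns $0$ after stage 1. The latter is behind by at most $\ell_i$ in stage 1 and, by (D2), expects at least $0$ in the answer stage. It earns a further $\lambda^{2L+2}X_i>0$ whenever $j$ answers with $\tau_j$, which he does if $\lambda_j\ge\bar\lambda$.

The advantage of opening with $\tau_i$ is thus at least
\[
(q+r)\lambda^{2L+2}X_i-\ell_i,
\]
and this is positive by \eqref{first} and \eqref{bar}. So where both players satisfy \eqref{first}, they open with $\tau$ with probability one and continue with $\tau$ forever.

\medskip\noindent\textbf{Step 5: perfection in simple dilemmas.}
If $\{\lambda_k\ge\bar\lambda\}$ is empty for some $k$, perpetual $\sigma$ proves the theorem. Otherwise, let a player who is surprised by $\tau_j$ in a free stage believe in a type of $j$ with $\lambda_j\ge\bar\lambda$. After any other surprise let him keep his belief. Then, whenever $\tau_j$ is prescribed, he is certain that $j$ is a type for whom conforming is optimal, by the three cases in Lemma \ref{best}.

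A type for whom conforming is not optimal reaches those cases only through his own deviation. There, replace his continuation by one that is optimal against the scheme after every history. This changes neither the equilibrium path nor what any opponent expects. The comparisons above now give optimality after every history. \qed

\section{Prisoner's Dilemma}

In the \emph{additive Prisoner's Dilemma} with parameter $b>1$, playing $C$ costs a player $1$ and gives the other player $b$, while $D$ costs and gives nothing. For $b=3$ this is the game of Maor and Solan with $1$ subtracted from all payoffs. Here $\lambda_i^0=1/b$. For $\lambda\in[1/b,1)$ we have the threshold $f$, and we define $\psi$:
\[
f(\lambda)=\frac{1-\lambda}{(b-1)\lambda},\qquad \psi(\lambda)=\frac{1-\lambda^2}{\lambda(b-\lambda)}.
\]
Note that $f\le\psi<2f$ and $\psi\le1$.

\begin{theorem}\label{exact}
In the additive Prisoner's Dilemma, the following are equivalent for a function $h:[1/b,1)\to[0,1]$.
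\begin{enumerate}
\item[(a)] Every belief space has a perfect Bayesian equilibrium with full cooperation at all states $\omega$ such that
\begin{equation}\label{hcond}
\omega\in\Lambda_i\quad\text{and}\quad P_i(\Lambda_j\mid\omega)\ge h(\lambda_i(\omega)),\qquad i=1,2.
\end{equation}
\item[(b)] In every finite belief space with a common prior, each state of positive probability that satisfies \eqref{hcond} has full cooperation in some Bayesian equilibrium.
\item[(c)] $h\ge\psi$ everywhere.
\end{enumerate}
\end{theorem}

The necessity of (c) comes from the following bound, which covers all strategies, pure or mixed.

\begin{proposition}\label{lower}
In the additive Prisoner's Dilemma, let $1/b\le\nu\le\lambda<1$ and $\alpha=\frac{b(\lambda-\nu)}{b^2\nu-\lambda}$. Let $p\in(0,1)$ satisfy $p<(1+\alpha)f(\lambda)$. There are a five-state belief space with a common prior of full support, and a state $\omega$, such that
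\[
\lambda_i(\omega)=\lambda\quad\text{and}\quad P_i(\lambda_j\ge\nu\mid\omega)\ge p,\qquad i=1,2,
\]
but no Bayesian equilibrium has full cooperation at $\omega$.
\end{proposition}

\begin{proof}
Player 1 has types $t,r,m$ and player 2 has types $s,m'$. Types $t$ and $s$ have discount factor $\lambda$, type $r$ has $\nu$, and $m,m'$ have $1/(2b+1)$. For a small $\xi>0$, the prior is proportional to
\[
\begin{array}{c|cc}
 & s & m'\\\hline
t & \xi^2p & \xi^2(1-p)\\
r & \xi p & 1\\
m & \xi(1-p) & -
\end{array}
\]
The state $\omega=(t,s)$ has the required beliefs. Suppose an equilibrium has full cooperation there.

For $m$ and $m'$, playing $C$ costs $1$, and the entire future is worth at most $1/2$. Perpetual defection guarantees a future worth at least $0$. So these types always defect on the path of play. Type $r$ assigns probability less than $\xi$ to $s$, so he opens with $D$ once $\xi b\nu/(1-\nu)<1$. Type $s$ opens with $C$, and after seeing this $r$ is certain that he faces $s$.

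For $n\ge0$, let $x_n$ and $y_n$ be the probabilities that $r$ and $s$, respectively, play $C$ in stage $n+2$ at the state $(r,s)$. Put $\hat x=\sum_n\lambda^nx_n$ and $\hat y=\sum_n\lambda^ny_n$. We use the incentives of three types.

\emph{Type $r$} could defect from stage $n+2$ on. Hence $\sum_{k\ge0}\nu^k(by_{n+k}-x_{n+k})\ge by_n$, that is,
\[
Z_n:=\sum_{k\ge0}\nu^k(b\nu y_{n+k+1}-x_{n+k})\ge0.
\]
Since $b\nu y_{n+1}-x_n=Z_n-\nu Z_{n+1}$,
\[
\sum_{n\ge0}\lambda^n(b\nu y_{n+1}-x_n)=Z_0+(\lambda-\nu)\sum_{n\ge1}\lambda^{n-1}Z_n\ge0.
\]
So $\hat y\ge\lambda\hat x/(b\nu)$, which gives
\begin{equation}\label{icr}
b\hat y-\hat x\ \ge\ \frac{\lambda-\nu}{\nu}\,\hat x\ \ge\ \alpha(b\hat x-\hat y).
\end{equation}

\emph{Type $s$} must expect at least $0$. He earns $-1+\lambda(b\hat x-\hat y)$ against $r$, at most $-1$ against $m$, and $(b-1)/(1-\lambda)$ against $t$. Hence
\begin{equation}\label{ics}
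p\lambda(b\hat x-\hat y)\ge1-\xi\,\frac{b-1}{1-\lambda}.
\end{equation}

\emph{Type $t$} expects at most $p\frac{b-1}{1-\lambda}-(1-p)=pb-1+p/f(\lambda)$. He could open with $D$, imitate $r$ after seeing $C$, and defect forever otherwise. This earns at least $pb+p\lambda(b\hat y-\hat x)$. With \eqref{icr} and \eqref{ics} we obtain
\[
\frac p{f(\lambda)}\ge1+p\lambda(b\hat y-\hat x)\ge1+\alpha\Big(1-\xi\,\frac{b-1}{1-\lambda}\Big).
\]
For small $\xi$ this contradicts the choice of $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Clearly (a) implies (b). For $\nu=1/b$ we have $(1+\alpha)f(\lambda)=\psi(\lambda)$. If $h(\lambda)<\psi(\lambda)$ for some $\lambda$, Proposition \ref{lower} with $p$ between these numbers contradicts (b). So (b) implies (c).

To prove that (c) implies (a), we use the paths of the classical tit-for-tat strategy. If some $\Lambda_i$ is empty, perpetual defection suffices, so assume that neither is. Outside $\Lambda_i$, player $i$ always defects. On $\Lambda_i$, he opens with $C$ exactly on
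\[
K_i=\{\omega\in\Lambda_i:P_i(\Lambda_j\mid\omega)\ge\psi(\lambda_i(\omega))\},
\]
and then follows this scheme. If the opening actions agree, they are repeated forever. If they differ, the players exchange actions in every subsequent stage. Any departure leads to $D$ forever.

Only types in $\Lambda_j$ ever play $C$. So a player who has seen $C$ believes in $\Lambda_j$, and we let him do so also when the $C$ was a surprise. After stage 1, a player is asked to play $C$ only when he has already seen $C$. He then expects the other to follow the scheme. Put
\[
w=\frac{b\lambda-1}{1-\lambda^2},\qquad\lambda=\lambda_i(\omega).
\]
On the alternating path, when it is his turn to play $C$, conforming is worth $w$ and defecting is worth $0$. On the path of $(C,C)$ the two values are $(b-1)/(1-\lambda)$ and $b$. In both cases conforming is optimal if $\lambda\ge1/b$, and defecting is optimal otherwise. Whenever $D$ is prescribed, it is optimal.

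It remains to check stage 1. If $\lambda<1/b$, the gain from opening with $C$ is $b\lambda-1<0$ against $\Lambda_j$, and $-1$ against its complement. If $\lambda\ge1/b$, the values of the two openings are
\[
\begin{array}{c|ccc}
 & K_j & \Lambda_j\setminus K_j & \Omega\setminus\Lambda_j\\\hline
C & \frac{b-1}{1-\lambda} & w & -1\\
D & b+\lambda w & 0 & 0
\end{array}
\]
Since $\frac{b-1}{1-\lambda}-b-\lambda w=w$, the gain is $w$ in both of the first two columns. The expected gain is therefore $(1+w)P_i(\Lambda_j\mid\omega)-1$, and $1+w=1/\psi(\lambda)$. So the prescribed openings are optimal. There is full cooperation on $K_1\cap K_2$, which contains all states satisfying \eqref{hcond}.
\end{proof}

\begin{corollary}
In the additive Prisoner's Dilemma, Theorem \ref{main} fails with $\epsilon=0$ for every $\bar\lambda\in[1/b,1)$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{lower} with $\nu=\bar\lambda<\lambda$ and $p=f(\lambda)$.
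\end{proof}

\section{Examples}

Theorem \ref{exact} can enlarge the cooperation event even when the discount factors are independent.

\begin{example}
Let $b=3$, with independent uniform discount factors. Grim trigger supports cooperation only when both are at least $1/2$ (Maor, 2010, Example 6.4). Here $P_i(\Lambda_j\mid\omega)=2/3$, and $\psi(\lambda)\le2/3$ exactly when $\lambda\ge2\sqrt3-3\approx0.464$. So there is an equilibrium with full cooperation whenever both discount factors are at least $2\sqrt3-3$.
\end{example}

The next example, a chain of types in the manner of Rubinstein (1989), shows that $\bar\lambda$ cannot always be the complete-information threshold.

\begin{example}
Take $b=3$, but lower the payoff of $C$ against $D$ from $-1$ to $-10$. Still $\lambda_i^0=1/3$. Each player has types $0,1,2$. Type $0$ has discount factor $1/10$ and the others have $1/2$. Type $k$ is certain that the other's type is $\max\{k-1,0\}$. At $(2,2)$, both players are certain that both discount factors are $1/2$.

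Yet no Bayesian equilibrium has any cooperation. Otherwise, take the first stage in which some type plays $C$ with positive probability, and the lowest such type $k$. If $k=0$, he loses at least $1$ for a future worth at most $1/3$. If $k\ge1$, he expects $D$, and loses $10$ for a future worth at most $3$.
\end{example}

The last example shows that (D1) cannot be replaced by the requirement that \emph{some} action strictly dominates $\tau_i$.

\begin{example}\label{counter}
Consider the following game, with $\sigma=(D,D)$ and $\tau=(C,C)$:
\[
\begin{array}{c|ccc}
 & C & D & N\\\hline
C & 2,\ 2 & -1,\ 3 & -100,\ 100\\
D & 3,\ -1 & 0,\ 0 & 0,\ -200
\end{array}
\]
For both players $D$ strictly dominates $C$ and guarantees $0$, so (D2) holds with $B_i=A_i$. Fix any $\lambda\in[1/2,1)$ and $p\in(0,1)$. Player 1 has types $t,t',m$ and player 2 has types $s,r,z$. Types $m$ and $z$ have discount factor $1/30$ and the others have $\lambda$. The beliefs about the other's type are
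\[
\begin{array}{lll}
t:\ p\,s+(1-p)z,\quad & t':\ p\,r+(1-p)z,\quad & m:\ \tfrac12r+\tfrac12z,\\[2pt]
s:\ t, & r:\ m, & z:\ \tfrac12t+\tfrac12m.
\end{array}
\]
At $(t,s)$ and $(t',s)$, both players have discount factor $\lambda$ and $p$-believe this of each other. We show that no Bayesian equilibrium has full cooperation at both states. Suppose one does. Type $m$ always defects on the path against $r$ and $z$, since his future is worth at most $3/29$. Hence $r$ opens with $D$.

Consider a history of positive probability at $(t,z)$ that ends with player 2's first action other than $C$. After it $t$ and $z$ are certain of each other. We claim that both continuation payoffs are $0$. In stage $n\ge0$ of the continuation, let $x_n$ be the probability that $z$ plays $C$, let $y_n$ be the probability of $(C,C)$ or $(C,D)$, and let $v_n$ be that of $(C,N)$. Type $z$ could switch to perpetual $D$ whenever he is about to play $C$ in stage $n$. Therefore
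\[
x_n\le\sum_{k\ge1}30^{-k}(3y_{n+k}+100v_{n+k}).
\]
Let hats denote $\lambda$-discounted sums. Since $\sum_{k\ge1}(30\lambda)^{-k}\le1/14$, we get $\hat x\le(3\hat y+100\hat v)/14$. The continuation payoff of $t$ is $3\hat x-\hat y-100\hat v$, and it must be nonnegative. This forces $\hat x=\hat y=\hat v=0$. The continuation payoff of $z$ is then at most $0$, and so equals $0$. The claim follows.

Thus an equilibrium opening $D$ or $N$ would give $z$ at most $3/2$. Opening with $C$, playing $N$ in stage 2 after $(C,C)$, and defecting otherwise gives him at least $13/6$. So $z$ opens with $C$. After $(C,C)$ he plays $N$, since $100>3+100/29$.

Now $t'$ is certain of $z$ after $(C,C)$. If he plays $C$ again he gets $-100$. He then has the same belief and discount factor as $t$, so by the claim he can get at most $0$ afterwards. Defecting guarantees $0$, a contradiction.
\end{example}

\section{``Almost'' Complete Information}

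In Example 8.1 of Maor (2010), $b=3$ and each player believes that the other's discount factor is uniformly distributed within $\epsilon$ of his own. For every small $\epsilon$, grim-trigger cooperation requires $\lambda_1,\lambda_2\ge1/2$. But $P_i(\Lambda_j\mid\omega)=1$ as soon as $\lambda_i\ge1/3+\epsilon$. So Theorem \ref{exact} gives full cooperation on $\{\lambda_1,\lambda_2\ge1/3+\epsilon\}$, which approaches the complete-information event.

Under a common prior we get a bound that involves only the distributions of the two discount factors.

\begin{corollary}
In the additive Prisoner's Dilemma with a common prior $P$, there is a perfect Bayesian equilibrium in which, for every $\lambda^*\in(1/b,1)$, full cooperation fails with probability at most
\[
\sum_{i=1}^2\left(P(\lambda_i<\lambda^*)+\frac{P(\lambda_i<1/b)}{1-\psi(\lambda^*)}\right).
\]
\end{corollary}

\begin{proof}
Take the equilibrium constructed for Theorem \ref{exact}. The function $\psi=1/(1+w)$ is strictly decreasing, with $\psi(1/b)=1$. So outside $K_i$, either $\lambda_i<\lambda^*$ or $P_i(\lambda_j<1/b\mid\omega)>1-\psi(\lambda^*)$. Apply Markov's inequality to the second event.
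\end{proof}

\section{Generalizations}

\subsection{General Games}

Outside the class of dilemmas, first-order beliefs may still secure cooperation after a bounded delay. The next result applies in particular to the game of Example \ref{counter}. It turns the signalling idea of Maor and Solan (2015, Example 5.4) into a condition on the belief of one player only.

\begin{proposition}
Suppose each of the two players has a strictly dominated action. There are $\bar\lambda<1$ and $T$ such that every countable belief space has a Bayesian equilibrium in which $\tau$ is played from stage $T$ on at all states satisfying
\[
\lambda_1,\lambda_2\ge\bar\lambda\quad\text{and}\quad P_1(\lambda_2\ge\bar\lambda\mid\omega)\ge2R(1-\lambda_1)/\Delta_1.
\]
\end{proposition}

\begin{proof}
Let the action $e_i$ be dominated with margin at least $\delta>0$. Let $\mu=\max_i\lambda_i^0$ and choose $L$ as in \eqref{wait}. Choose $\bar\lambda\in(\mu,1)$ with $\bar\lambda^{2L+2}>3/4$ and $\bar\lambda^{L+1}\Delta_2/(1-\bar\lambda)>R$.

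The scheme consists of a free stage, $L$ stages of $\sigma$, a second free stage, $L$ stages of $\sigma$, and then grim trigger from stage $T=2L+3$. All actions are allowed in the free stages. Player $i$ \emph{signals} if he plays $e_i$ in the $i$-th free stage. If he does not, the scheme switches to $\sigma$ forever.

Forbid types with $\lambda_i<\mu$ to signal, require types of player 2 with $\lambda_2\ge\bar\lambda$ to signal, and apply Lemma \ref{exist}. Against any distribution of plans, the first restriction is optimal by \eqref{wait}, and the second by the choice of $\bar\lambda$. A type who signals has $\lambda_i\ge\lambda_i^0$, so he is willing to follow grim trigger. We therefore have a Bayesian equilibrium.

A type of player 1 as in the statement earns more than $-R+\frac34\cdot2R=R/2$ by signalling, and at most $R/2$ otherwise. So he signals, and player 2 signals in turn if $\lambda_2\ge\bar\lambda$.
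\end{proof}

If the whole hierarchy of beliefs is kept, then in every game the condition on the non-cooperating types can be dropped, at the price of a larger threshold of the same order $1-\lambda_i$.

\begin{proposition}\label{common}
Consider a finite game with any number of players, a Nash equilibrium $\sigma$ with payoffs $0$, a pure profile $\tau$ with payoffs $\Delta_i>0$, and a countable belief space. Suppose that for every $i$ the event $K_i\in\Sigma_i$ satisfies
\[
P_i\Big(\bigcap_{j\ne i}K_j\,\Big|\,\omega\Big)\ge\frac{R(1-\lambda_i(\omega))}{\Delta_i}\qquad\text{for all }\omega\in K_i.
\]
Then some Bayesian equilibrium has full cooperation on $\bigcap_iK_i$.
\end{proposition}

\begin{proof}
Consider the plans that play $\sigma_i$ forever after any outcome other than $\tau$, and until then play $\tau_i$, except that they may \emph{quit} with a chosen action $a_i\ne\tau_i$ in a chosen stage. With ``never quit'' as the point at infinity they form a compact metric set, on which payoffs are continuous. Against mixtures of such plans, some such plan is a best response.

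Require the types in $K_i$ never to quit, and apply Lemma \ref{exist}. For such a type, the probability of $\bigcap_{j\ne i}K_j$ does not decrease while $\tau$ is played. So at any such history, never quitting yields at least $R-R/2$, whereas quitting yields at most $R/2$. The requirement is therefore optimal.
\end{proof}

\subsection{More than Two Players}

With three players, the hierarchy in Proposition \ref{common} cannot in general be cut at a finite level. Consider the $n$-player game in which playing $C$ costs $1$, playing $D$ costs nothing, and a player receives $3$ if all the others play $C$. For $n=2$ this is the additive Prisoner's Dilemma with $b=3$. Given $\lambda$ and $p$, let
\[
M^0=\{\lambda_i=\lambda\text{ for all }i\},\qquad M^{k+1}=M^k\cap\bigcap_i\{P_i(M^k\mid\cdot)\ge p\}.
\]

\begin{theorem}\label{three}
In this game, let $n\ge3$, $\lambda,p\in(0,1)$ and $k\ge1$. There are a finite belief space, in which every type assigns positive probability to every profile of the others' types, and a state in $M^k$ at which all players defect forever in every Bayesian equilibrium.
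\end{theorem}

\begin{proof}
Each player has types $0,\dots,k+1$. Type $0$ has discount factor $1/7$ and uniform beliefs. Type $m\ge1$ has discount factor $\lambda$, and his belief over the others' types is proportional to the weight
\[
\mathbf 1\{\text{all are }m-1\}+\xi\,\mathbf 1\{\text{at least one is }0\}+\xi^2.
\]
Choose $\xi>0$ so small that the profile ``all are $m-1$'' has probability at least $p$ and $3(k+1)\xi<1-\lambda$. By induction, a state in which all types exceed $m$ lies in $M^m$. So $(k+1,\dots,k+1)\in M^k$.

Fix a Bayesian equilibrium. By full support, a history that has positive probability at a state has positive probability for every type present there. Type $0$ defects at all such histories, since his future is worth at most $1/2$. We prove the following by induction on $m$.
\begin{quote}
If a history $h$ has positive probability at a state where player $i$ has type $m$, and some player $j\ne i$ has never played $C$ along $h$, then this type plays $D$ at $h$.
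\end{quote}
Let $m\ge1$. If one of the other players has type $0$, that player always defects. If all of them have type $m-1$, then by the induction hypothesis none of them can be the first among them to play $C$, because there are at least two of them. So in equilibrium player $i$ can receive $3$ only at the remaining profiles, each of which has weight $\xi^2$.

In such a profile, replace the type of $j$ by $0$. The new weight is at least $\xi$. The probability of $h$ does not decrease: it is a product of one factor for each player, and type $0$ defects on the path, as $j$ does along $h$. The replacement is at most $(k+1)$-to-one. Hence, given $h$, the remaining profiles have probability at most $(k+1)\xi$.

If type $m$ played $C$ at $h$, his continuation payoff would thus be at most $-1+3(k+1)\xi/(1-\lambda)<0$. Perpetual defection gives at least $0$. This completes the induction. It follows that at no state is any player the first to play $C$.
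\end{proof}

\end{document}
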